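# On solving approximate bilevel programs with a nonconvex lower level program for almost every tolerance without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Xu and Ye proposed a smoothing projected gradient algorithm for simple bilevel programs whose nonconvex lower level program is solved up to a tolerance $\varepsilon$. Their convergence theorem assumes bounded penalty parameters or an extended Mangasarian-Fromovitz constraint qualification. We modify the algorithm so that neither assumption is needed for almost every $\varepsilon$. As in their theorem, the objectives are only continuously differentiable, the constraint sets are compact and convex, and the lower level set has positive measure. One run treats a whole interval of tolerances. For almost every $\varepsilon$ in this interval, every accumulation point of the corresponding iterates is a stationary point of the approximate bilevel program. These points share a multiplier, whose integral in $\varepsilon$ is at most the oscillation of the upper level objective. This bound is attained, and an exceptional null set cannot be avoided. The result follows from a theorem for a general smoothed Lipschitz constraint. That theorem also applies, for almost every tolerance, to approximate pessimistic programs and to approximate programs with coupled lower level constraints.

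**Key Words.** Bilevel program, value function, constraint qualification, smoothing function, integral entropy function, projected gradient algorithm, monotonicity.

**2020 Mathematics Subject Classification.** 65K10, 90C26.

## 1 Introduction

This paper is concerned with the simple bilevel program

$$\text{(SBP)}\qquad \min_{x\in X,\ y\in S(x)} F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in Y} f(x,y).$$

Here $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are nonempty, compact and convex, $Y$ has positive measure, and $F,f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are continuously differentiable. No convexity of $f$ is assumed. With the value function $V(x):=\min_{y\in Y}f(x,y)$, the approximate bilevel program with tolerance $\varepsilon\ge0$ is

$$(\mathrm{VP})_\varepsilon\qquad \min\ F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)\le\varepsilon,\quad (x,y)\in X\times Y.$$

For $\varepsilon=0$ this is the reformulation of (SBP) studied in [14, 22]. Its solutions need not be stationary points, which is one reason for taking $\varepsilon>0$.

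Lin, Xu and Ye [12] smoothed $V$ by an integral entropy function and applied projected gradient steps to a penalty function. Their main result [12, Theorem 5.6] gives stationarity of accumulation points under any one of three hypotheses:

1. The penalty parameters stay bounded.
2. The iterates converge, and the extended no nonzero abnormal multiplier constraint qualification (ENNAMCQ) holds at the limit.
3. The ENNAMCQ holds at every point with $f(x,y)-V(x)\ge\varepsilon$.

The first two cannot be checked in advance. The third holds when $\varepsilon>0$ and $f$ is convex in $y$ (see [2, Remark 2.14]), but it fails in Mirrlees' problem for all small $\varepsilon$ (Example 4.1).

Later work retains hypotheses of this kind. The smoothing augmented Lagrangian and SQP methods of [19, 20] need bounded parameters or a weakened Mangasarian-Fromovitz condition. Alcantara and Takeda admit nonsmooth data and assume bounded multipliers or the ENNAMCQ [2, Proposition 2.15]. The ENNAMCQ is also used in the recent complexity analysis [1] of a related relaxation. Unbounded multipliers are treated in [3], for convex lower level programs and under constraint qualifications for the complementarity reformulation. The method of [10] finds stationary points of a discretized surrogate. Yang, Jiang and Yue [21] obtain Clarke stationarity for the unrelaxed problem, assuming definable data and a locally Lipschitz reduced upper level objective.

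Two known facts suggest that most tolerances should behave well. First, for semialgebraic programs the Mangasarian-Fromovitz condition holds at all but finitely many constraint levels [5]. This rests on a Sard theorem and is false for $C^1$ data (Example 4.2). Second, the optimal value is monotone in $\varepsilon$, so that global solutions are calm, and hence stationary, for almost every $\varepsilon$ [7, Section 6.4]. This says nothing about the points found by a descent method.

We show that a descent method can nevertheless dispense with all three hypotheses for almost every $\varepsilon$. Our algorithm treats a mesh of tolerances and keeps an archive of computed points. Let $v(\varepsilon)$ be the infimum of the objective over the archived points that are strictly feasible for $\varepsilon$. This function may be far from the optimal value function, but it is monotone and thus differentiable almost everywhere. The algorithm also archives trial runs on Lagrangian functions. If an accumulation point were not stationary with multiplier $-v'(\varepsilon)$, these runs would produce points contradicting the first order expansion of $v$. Using monotonicity in a parameter in this way goes back to Clarke [7] and Struwe [16], and lists of restart points are familiar in multiobjective descent methods [8]. What is new, to our knowledge, is to apply the monotonicity argument to a value function generated by the algorithm, and so to control every accumulation point.

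The main result for (SBP) is Theorem 5.2. For every $\varepsilon\ge0$ in the chosen interval it gives feasibility of all accumulation points, together with counterparts of the three conditional statements of [12]. For almost every $\varepsilon$ it gives stationarity with no further hypothesis. We do not claim unconditional stationarity at $\varepsilon=0$ or at any other single prescribed tolerance, since a stationary point may not exist there. Nor do we claim convergence of the whole sequence. As in [12], the entropy integrals are assumed to be evaluated exactly.

Section 2 collects the background. Section 3 presents the algorithm and its convergence for a general Lipschitz constraint. Section 4 gives examples showing what can be expected for approximate bilevel programs. Section 5 treats simple, coupled and pessimistic bilevel programs, and Section 6 concludes.

We write $t_+:=\max\{t,0\}$. The closure and the convex hull of a set $A$ are $\operatorname{cl}A$ and $\operatorname{co}A$, and $|A|$ is its Lebesgue measure. The Clarke generalized gradient is denoted by $\partial$. For a closed convex set $\Omega$, $P_\Omega$ is the projection onto $\Omega$ and $N_\Omega$ is the normal cone.

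## 2 Preliminaries

Let $\Omega\subseteq\mathbb R^d$ be nonempty, closed and convex, let $G:\mathbb R^d\to\mathbb R$ be continuously differentiable, and let $g:\mathbb R^d\to\mathbb R$ be locally Lipschitz. For $\varepsilon\in\mathbb R$ we study

$$(\mathrm P)_\varepsilon\qquad \min\ G(z)\quad\text{s.t.}\quad g(z)\le\varepsilon,\quad z\in\Omega .$$

**Definition 2.1 (Smoothing family)** *Continuously differentiable functions $g_\rho$, $\rho\ge1$, form a smoothing family for $g$ if, whenever $z_k\to z$ and $\rho_k\to\infty$, we have $g_{\rho_k}(z_k)\to g(z)$ and the sequence $\{\nabla g_{\rho_k}(z_k)\}$ is bounded. The set of all limits of such gradient sequences is denoted by $Dg(z)$. The family is gradient consistent if $Dg(z)\subseteq\partial g(z)$ for all $z$.*

These notions follow [12, 23]. Boundedness of the gradients is used in the proofs of [12] when convergent subsequences are extracted, and we make it explicit.

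**Definition 2.2 (Stationary point)** *A feasible point $\bar z$ of $(\mathrm P)_\varepsilon$ is stationary with multiplier $\mu\ge0$ if*

$$0\in\nabla G(\bar z)+\mu\,\partial g(\bar z)+N_\Omega(\bar z),\qquad \mu\,(g(\bar z)-\varepsilon)=0 .$$

*It is stationary relative to the smoothing if this holds with $Dg(\bar z)$ in place of $\partial g(\bar z)$.*

For a gradient consistent family the second property implies the first.

**Definition 2.3 (ENNAMCQ [12])** *The* ENNAMCQ *holds for $(\mathrm P)_\varepsilon$ at $\bar z\in\Omega$ if $g(\bar z)<\varepsilon$ or $0\notin\partial g(\bar z)+N_\Omega(\bar z)$.*

We use three classical results.

**Proposition 2.1 (Danskin's theorem; see [12, Proposition 2.1])** *The value function $V$ is locally Lipschitz, and $\partial V(x)=\operatorname{co}\{\nabla_xf(x,y):y\in S(x)\}$.*

**Proposition 2.2 (Lebesgue's theorem)** *A nonincreasing real function $v$ on an open interval is differentiable almost everywhere, and $\int|v'|\le\sup v-\inf v$.*

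**Lemma 2.1** [6, Lemmas 2.1 and 2.2] *Let $z\in\Omega$, $p\in\mathbb R^d$ and $z(t):=P_\Omega[z-tp]$. For $0<t\le1$,*

$$p^T(z(t)-z)\le-\frac{\|z(t)-z\|^2}{t},\qquad t\|z(1)-z\|\le\|z(t)-z\|\le t\|p\| .$$

## 3 Smoothing projected gradient algorithm with an archive for $(\mathrm P)_\varepsilon$

The following assumption is in force throughout this section.

**Assumption 3.1** *The function $G$ is bounded below on $\Omega$, and $\{g_\rho\}$ is a smoothing family for $g$.*

For a continuously differentiable function $\varphi$ and $z\in\Omega$, put

$$R_\varphi(z):=\|P_\Omega[z-\nabla\varphi(z)]-z\| .$$

A *run on $\varphi$ with parameter $\rho\ge1$* is the following iteration. As long as $R_\varphi(z)>\rho^{-1}$, replace $z$ by $z^+:=P_\Omega[z-t\nabla\varphi(z)]$, where $t$ is the largest of the numbers $2^{-l}\rho^{-1}$, $l=0,1,\dots$, for which

$$\varphi(z^+)\le\varphi(z)-\frac{\|z^+-z\|^2}{2t}. \tag{3.1}$$

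**Algorithm 3.1**

1. *Choose the following data.*
   - *A compact interval $I$, and nonempty finite sets $I_k\subseteq I$ with $\operatorname{dist}(\varepsilon,I_k)\to0$ for every $\varepsilon\in I$.*
   - *Nonempty finite sets $M_k\subseteq[0,\infty)$ with $\operatorname{dist}(\mu,M_k)\to0$ for every $\mu\ge0$.*
   - *Numbers $\rho_k\ge1$ with $\rho_k\to\infty$, and starting points $u^k\in\Omega$, which may all coincide.*

   *Set $k:=0$ and let the archive consist of $u^0$.*

2. *For each $s\in I_k$, select a point of the archive that minimizes*
$$G_k^s(z):=G(z)+\rho_k\,(g_{\rho_k}(z)-s)_+^2 .$$
*From this point perform a run on $G_k^s$ with parameter $\rho_k$. Call its last point $z^{k,s}$ and add it to the archive.*

3. *For each $s\in I_k$ and $\mu\in M_k$, perform a trial run on $G+\mu g_{\rho_k}$ with parameter $\rho_k$, starting from $z^{k,s}$. Interrupt it as soon as an iterate has distance at least $1$ from $z^{k,s}$. Add all its iterates to the archive.*

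4. *Add $u^{k+1}$ to the archive, set $k:=k+1$ and return to Step 2.*

For $\varepsilon\in I$, let $s_k(\varepsilon)$ be a point of $I_k$ nearest to $\varepsilon$. The iterates for $(\mathrm P)_\varepsilon$ are

$$z^k(\varepsilon):=z^{k,s_k(\varepsilon)} .$$

Apart from the form of the penalty and of the line search, a run in Step 2 is the inner loop of [12, Algorithm 3.1]. The additions are the mesh of levels, the restarts and Step 3. The interval $I$ may be as short as desired, and the number of runs per stage may tend to infinity as slowly as desired. No exhaustive search of $\Omega$ takes place: every point other than the $u^k$ comes from a projected gradient step. The computation does not depend on $\varepsilon$, which only determines the sequence that is read off.

**Lemma 3.1** *Every step of a run is well defined and satisfies*

$$\|z^+-z\|\le\rho^{-1}\|\nabla\varphi(z)\|,\qquad \varphi(z^+)\le\varphi(z)-\tfrac12R_\varphi(z)\|z^+-z\| . \tag{3.2}$$

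*All runs in Algorithm 3.1 are finite.*

**Proof.** Let $B\subseteq\Omega$ be bounded, and write $z(t):=P_\Omega[z-t\nabla\varphi(z)]$. The gradient of $\varphi$ is bounded and uniformly continuous on bounded sets. Hence there is $t_B\in(0,\rho^{-1}]$ such that, for $z\in B$ and $0<t\le t_B$,

$$\varphi(z(t))-\varphi(z)-\nabla\varphi(z)^T(z(t)-z)\le\frac{\|z(t)-z\|}{2\rho}.$$

If $R_\varphi(z)>\rho^{-1}$, Lemma 2.1 shows that the right side is at most $\|z(t)-z\|^2/(2t)$, and then that (3.1) holds. Thus the stepsize exists and is at least $t_B/2$. Lemma 2.1 and (3.1) give (3.2). They also show that a step from a point of $B$ lowers $\varphi$ by at least $t_B/(4\rho^2)$. Consequently an infinite run cannot be bounded.

An infinite run in Step 3 would be bounded because of the interruption rule. In Step 2 the function $G_k^s$ is bounded below, so (3.2) and $R_\varphi>\rho^{-1}$ bound the total length of the run. Both kinds of runs are therefore finite. ■

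Let $A$ be the set of all points that ever enter the archive. Define

$$\varepsilon_*:=\inf_k g(u^k),\qquad v(t):=\inf\{G(w):w\in A,\ g(w)<t\}.$$

The function $v$ is nonincreasing. It is finite for $t>\varepsilon_*$, and there

$$\inf_\Omega G\le v(t)\le\sup_kG(u^k). \tag{3.3}$$

By the continuity of $G$ and $g$,

$$v(t)\le G(w)\qquad\text{whenever } w\in\operatorname{cl}A \text{ and } t>g(w). \tag{3.4}$$

In the next three lemmas, $\varepsilon\in I$ is fixed, $z^k:=z^k(\varepsilon)$ and $s_k:=s_k(\varepsilon)$. The point $\bar z$ is the limit of $z^k$ along an infinite index set $K$. Note that $s_k\to\varepsilon$ and $\bar z\in\operatorname{cl}A$.

**Lemma 3.2** *If $\varepsilon\ge\varepsilon_*$, then $g(\bar z)\le\varepsilon$. If $\varepsilon>\varepsilon_*$, then also $G(\bar z)\le v(\varepsilon)$.*

**Proof.** Let $w\in A$. For all large $k$ the point $w$ is available in Step 2, so

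$$G(z^k)+\rho_k(g_{\rho_k}(z^k)-s_k)_+^2\le G(w)+\rho_k(g_{\rho_k}(w)-s_k)_+^2 . \tag{3.5}$$

Divide by $\rho_k$ and let $k\to\infty$ in $K$. This gives $(g(\bar z)-\varepsilon)_+\le(g(w)-\varepsilon)_+$. Taking the infimum over the starting points proves the first claim.

If $g(w)<\varepsilon$, the last term of (3.5) vanishes for large $k$, and hence $G(\bar z)\le G(w)$. This proves the second claim. ■

The next lemma shows that, where $v$ is differentiable, the archive offers no first order decrease of one particular Lagrangian.

**Lemma 3.3** *Suppose that $\varepsilon>\varepsilon_*$ and that $v$ is differentiable at $\varepsilon$. Put $\mu:=-v'(\varepsilon)\ge0$ and $L:=G+\mu g$. Then $G(\bar z)=v(\varepsilon)$, $\mu(g(\bar z)-\varepsilon)=0$, and*

$$L(w)\ge L(\bar z)-o(\|w-\bar z\|)\qquad\text{as } w\to\bar z,\ w\in\operatorname{cl}A. \tag{3.6}$$

**Proof.** By (3.4) and Lemma 3.2,

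$$v(t)\le G(\bar z)\le v(\varepsilon)\qquad\text{for all } t>g(\bar z).$$

Letting $t\downarrow\varepsilon$ gives $G(\bar z)=v(\varepsilon)$.

Suppose first that $g(\bar z)<\varepsilon$. The same inequality and monotonicity show that $v$ is constant on $(g(\bar z),\varepsilon]$, so $\mu=0$. For $w\in\operatorname{cl}A$ near $\bar z$ we have $g(w)<\varepsilon$, and (3.4) gives $G(w)\ge v(\varepsilon)=G(\bar z)$. Thus (3.6) holds.

Suppose now that $g(\bar z)=\varepsilon$. For $w\in\operatorname{cl}A\setminus\{\bar z\}$ put $t:=g(w)+\|w-\bar z\|^2$. Since $g$ is locally Lipschitz, $t-\varepsilon=O(\|w-\bar z\|)$ as $w\to\bar z$. By (3.4),

$$G(w)\ge v(t)=v(\varepsilon)-\mu(t-\varepsilon)+o(|t-\varepsilon|)=G(\bar z)-\mu\,(g(w)-g(\bar z))+o(\|w-\bar z\|).$$

This is (3.6). ■

The trial runs supply the opposite inequality at a point that is not stationary.

**Lemma 3.4** *Let $\mu\ge0$ and $L:=G+\mu g$, and suppose that*

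$$0\notin\nabla G(\bar z)+\mu\,Dg(\bar z)+N_\Omega(\bar z). \tag{3.7}$$

*Then there is $c>0$ such that, for every sufficiently small $r>0$, some $w\in\operatorname{cl}A$ satisfies $\|w-\bar z\|=r$ and $L(w)\le L(\bar z)-cr$.*

**Proof.** Choose $\mu_k\in M_k$ with $\mu_k\to\mu$, and put $L_k:=G+\mu_kg_{\rho_k}$. We claim that there is an integer $j\ge2$ such that

$$R_{L_k}(z)\ge1/j\quad\text{and}\quad\|\nabla L_k(z)\|\le j\qquad\text{if } k\ge j,\ z\in\Omega,\ \|z-\bar z\|\le1/j. \tag{3.8}$$

Otherwise, for every $j$, one of the two inequalities fails for some $k_j\ge j$ and some $z_j\in\Omega$ with $\|z_j-\bar z\|\le1/j$. By Definition 2.1 the vectors $\nabla g_{\rho_{k_j}}(z_j)$ are bounded. So it is the first inequality that fails for large $j$. Along a subsequence these vectors converge to some $\xi\in Dg(\bar z)$, and the continuity of the projection gives

$$\bar z=P_\Omega[\bar z-\nabla G(\bar z)-\mu\xi].$$

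This contradicts (3.7) and proves the claim.

Fix $r\in(0,1/j)$. Let $k\in K$ be so large that $k\ge j$, $\rho_k>j$ and $\|z^k-\bar z\|<r$, and consider the trial run on $L_k$ from $z^k$. At an iterate in the open ball of radius $r$ about $\bar z$, the residual exceeds $\rho_k^{-1}$ and the distance from $z^k$ is less than $1$. The run therefore cannot end in this ball. Since it is finite, it has a first iterate $w^k\in A$ outside the ball. Applying (3.2) and (3.8) to the steps leading to $w^k$, we obtain

$$r\le\|w^k-\bar z\|\le r+\frac{j}{\rho_k},\qquad L_k(w^k)\le L_k(z^k)-\frac{\|w^k-z^k\|}{2j}.$$

Let $w$ be an accumulation point of $\{w^k\}_{k\in K}$. Then $w\in\operatorname{cl}A$ and $\|w-\bar z\|=r$, and Definition 2.1 gives $L(w)\le L(\bar z)-r/(2j)$. ■

We can now prove convergence without a constraint qualification.

**Theorem 3.1** *Let Assumption 3.1 hold. For almost every $\varepsilon\in I\cap(\varepsilon_*,\infty)$, namely whenever $v$ is differentiable at $\varepsilon$, every accumulation point of $\{z^k(\varepsilon)\}$ is stationary for $(\mathrm P)_\varepsilon$ relative to the smoothing. It has objective value $v(\varepsilon)$ and admits the multiplier $\mu(\varepsilon):=-v'(\varepsilon)$. Moreover,*

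$$\int_{I\cap(\varepsilon_*,\infty)}\mu(\varepsilon)\,d\varepsilon\le\sup_kG(u^k)-\inf_\Omega G. \tag{3.9}$$

*If the family is gradient consistent, these accumulation points are stationary points of $(\mathrm P)_\varepsilon$ with the same multiplier.*

**Proof.** Let $v$ be differentiable at $\varepsilon$ and let $\bar z$ be an accumulation point. Lemmas 3.2 and 3.3 give feasibility, complementarity and the objective value. If (3.7) held with $\mu=\mu(\varepsilon)$, Lemma 3.4 would contradict (3.6). Hence

$$0\in\nabla G(\bar z)+\mu(\varepsilon)Dg(\bar z)+N_\Omega(\bar z).$$

Differentiability almost everywhere and (3.9) follow from Proposition 2.2 and (3.3). ■

At the remaining levels, conditional guarantees like those of [12] are still available. The argument is the standard one; compare [2, 12, 20].

**Theorem 3.2** *Let Assumption 3.1 hold with a gradient consistent family. Let $\varepsilon\in I$, and let $z^k:=z^k(\varepsilon)\to\bar z$ along an infinite set $K$. Put*

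$$\lambda_k:=2\rho_k\big(g_{\rho_k}(z^k)-s_k(\varepsilon)\big)_+ .$$

*If $\{\lambda_k\}_{k\in K}$ is bounded, or if the* ENNAMCQ *holds at $\bar z$, then $\bar z$ is a stationary point of $(\mathrm P)_\varepsilon$.*

**Proof.** Put $d^k:=\nabla G(z^k)+\lambda_k\nabla g_{\rho_k}(z^k)$ and $p^k:=P_\Omega[z^k-d^k]$. The stopping rule in Step 2 gives $\|p^k-z^k\|\le\rho_k^{-1}$, and the definition of the projection gives

$$z^k-p^k-d^k\in N_\Omega(p^k). \tag{3.10}$$

Shrinking $K$, we may assume that $\nabla g_{\rho_k}(z^k)\to\xi\in\partial g(\bar z)$ and $\lambda_k\to\lambda\in[0,\infty]$ along $K$.

If $\lambda<\infty$, the definition of $\lambda_k$ gives $g(\bar z)\le\varepsilon$, and it gives $\lambda=0$ when $g(\bar z)<\varepsilon$. Since $N_\Omega$ has a closed graph, (3.10) yields stationarity.

If $\lambda=\infty$, then $g(\bar z)\ge\varepsilon$. Dividing (3.10) by $\lambda_k$ gives $-\xi\in N_\Omega(\bar z)$, so neither hypothesis holds. ■

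## 4 Approximate bilevel programs

Problem $(\mathrm{VP})_\varepsilon$ is the case

$$z=(x,y),\qquad\Omega=X\times Y,\qquad G=F,\qquad g(x,y)=f(x,y)-V(x) \tag{4.1}$$

of $(\mathrm P)_\varepsilon$. Here $\partial g(x,y)=\nabla f(x,y)-\partial V(x)\times\{0\}$. Three examples explain the form of our result. The first shows that the global hypothesis of [12] fails in the standard test problem.

**Example 4.1 (Mirrlees' problem [13])** Let $X=Y=[-2,2]$ and

$$f(x,y)=-x\,e^{-(y+1)^2}-e^{-(y-1)^2}.$$

Then $S(1)=\{\pm\bar y\}$ with $\bar y\approx0.9575$. We have $\nabla_yf(1,0)=0$ and

$$\nabla_xf(1,0)=-e^{-1}\in\big[-e^{-(1-\bar y)^2},\,-e^{-(1+\bar y)^2}\big]=\partial V(1).$$

So $0\in\partial g(1,0)$, while $g(1,0)\approx0.284$. The ENNAMCQ therefore fails at $(1,0)$ for every $\varepsilon\in[0,0.28]$. The discussion in [12, Example 4.1] excludes only $\varepsilon=g(1,0)$, but the ENNAMCQ must also be tested at infeasible points.

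The second example shows that Theorem 3.1 cannot be obtained by proving a constraint qualification for almost every $\varepsilon$. It also shows that small residuals alone do not force stationary limits.

**Example 4.2** Whitney [17] constructed a $C^1$ function $W$ on $\mathbb R^2$ that is not constant on a compact connected set $C$ of critical points. Let $X=\{0\}$, let $Y\subseteq\mathbb R^3$ be a box containing $C\times\{0\}$ in its interior, and put

$$F(y):=-y_3,\qquad f(y):=W(y_1,y_2)+y_3^3 .$$

The set $J:=g(C\times\{0\})$ is an interval of positive length. For $\varepsilon\in J$, choose $c\in C$ with $g(c,0)=\varepsilon$. Since $\nabla f(c,0)=0$, the feasible point $(c,0)$ violates the ENNAMCQ and is not stationary.

Yet for small $t>0$ the point $(c,t)$ is stationary for $(\mathrm{VP})_{\varepsilon+t^3}$, with multiplier $1/(3t^2)$. It is also a critical point of $F+\rho(g-\varepsilon)_+^2$ for $\rho=1/(6t^5)$. Thus, for every $\varepsilon\in J$, exact critical points of the penalty functions converge to a feasible point that is not stationary.

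The third example shows that any compact null subset of $(0,1)$ can be exceptional for all algorithms.

**Example 4.3** Let $E\subseteq(0,1)$ be a nonempty compact set of measure zero. Choose $d_j\downarrow0$ with $|\{t:\operatorname{dist}(t,E)<d_j\}|\le2^{-j}$, and put

$$\omega(t):=1+\sum_{j\ge1}\big(1-\operatorname{dist}(t,E)/d_j\big)_+ .$$

The function $\omega:[0,1]\to[1,\infty]$ is continuous, integrable, and infinite exactly on $E$. Let $\ell:=\int_0^1\omega$, $X=\{0\}$, $Y=[0,\ell]$ and $F(y)=-y$. Let $f$ be the inverse of $t\mapsto\int_0^t\omega$, extended affinely outside $Y$. Then $f$ is $C^1$, and on $Y$ we have $g=f$ and $f'=1/(\omega\circ f)$.

Let $0<\varepsilon<1$. Every feasible $y$ satisfies $y<\ell$, so stationarity requires $\mu f'(y)\ge1$. This forces $f(y)=\varepsilon$, and then $\mu f'(y)=1$. Hence $(\mathrm{VP})_\varepsilon$ has no stationary point when $\varepsilon\in E$. For $\varepsilon\notin E$ it has exactly one, with the unique multiplier $\omega(\varepsilon)$. The integral of this multiplier over $(0,1)$ equals $\ell=\max_YF-\min_YF$.

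## 5 Smoothing projected gradient algorithm with an archive for bilevel programs

Throughout this section, $X$, $Y$, $F$ and $f$ are as in Section 1. Since $Y$ is convex and has positive measure, it is the closure of its interior.

We first extend the integral entropy function of [12] to max–min functions. Entropic smoothing of an inner minimum appears in [15]. Let $a_0,\dots,a_q:\mathbb R^d\times\mathbb R^m\to\mathbb R$ be continuously differentiable, and define

$$a:=\min_ja_j,\qquad \psi(z):=\max_{\eta\in Y}a(z,\eta),$$

$$\tilde a_\rho:=-\rho^{-1}\ln\sum_{j=0}^qe^{-\rho a_j},\qquad \psi_\rho(z):=\rho^{-1}\ln\int_Ye^{\rho\tilde a_\rho(z,\eta)}\,d\eta .$$

The function $\psi$ is locally Lipschitz. Let $\Lambda(z)$ be the compact set of all pairs $(\eta,\pi)\in Y\times\mathbb R^{q+1}_+$ such that

$$\sum_j\pi_j=1,\qquad \sum_j\pi_j\nabla_\eta a_j(z,\eta)\in N_Y(\eta),$$

and $a_j(z,\eta)\ge\psi(z)$ for every $j$, with equality if $\pi_j>0$.

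**Theorem 5.1** *The functions $\psi_\rho$ form a smoothing family for $\psi$, and*

$$D\psi(z)\subseteq\operatorname{co}\Big\{\sum_j\pi_j\nabla_za_j(z,\eta):(\eta,\pi)\in\Lambda(z)\Big\}.$$

**Proof.** Let $z_k\to z$ and $\rho_k\to\infty$, and put $a^k:=\tilde a_{\rho_k}(z_k,\cdot)$. Since

$$a-\rho^{-1}\ln(q+1)\le\tilde a_\rho\le a,$$

the functions $a^k$ converge to $a(z,\cdot)$ uniformly on $Y$.

For $\delta>0$, the set $U_\delta:=\{\eta\in Y:a(z,\eta)>\psi(z)-\delta\}$ has positive measure. For large $k$,

$$|U_\delta|\,e^{\rho_k(\psi(z)-2\delta)}\le\int_Ye^{\rho_ka^k}d\eta\le|Y|\,e^{\rho_k(\psi(z)+\delta)} .$$

Hence $\psi_{\rho_k}(z_k)\to\psi(z)$. Let $Q^k$ be the probability measure on $Y$ with density proportional to $e^{\rho_ka^k}$. The lower estimate also gives, for large $k$,

$$Q^k(Y\setminus U_{4\delta})\le\frac{|Y|}{|U_\delta|}\,e^{-\rho_k\delta}. \tag{5.1}$$

Put $\pi_j^k:=e^{-\rho_k(a_j(z_k,\cdot)-a^k)}$ and $dQ_j^k:=\pi_j^k\,dQ^k$, so that $\sum_j\pi_j^k=1$. Differentiation under the integral shows that $\psi_\rho$ is $C^1$ and that

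$$\nabla\psi_{\rho_k}(z_k)=\sum_j\int_Y\nabla_za_j(z_k,\eta)\,dQ_j^k(\eta).$$

These vectors are bounded, so $\{\psi_\rho\}$ is a smoothing family.

Suppose that they converge to $\xi$. Passing to a subsequence, let $Q_j^k\to Q_j$ weakly for each $j$. Then $Q:=\sum_jQ_j$ is a probability measure. With $\pi_j:=dQ_j/dQ$ we have

$$\xi=\int_Y\sum_j\pi_j(\eta)\nabla_za_j(z,\eta)\,dQ(\eta). \tag{5.2}$$

We show that $(\eta,\pi(\eta))\in\Lambda(z)$ for $Q$-almost every $\eta$. By (5.1), $Q$ is carried by the set where $a(z,\eta)=\psi(z)$. At the point $(z_k,\eta)$ we have

$$0\le\pi_j^k\,(a_j-a)\le(a_j-a)e^{-\rho_k(a_j-a)}\le\rho_k^{-1}.$$

Thus $Q_j$ is carried by the set where $a_j(z,\eta)=a(z,\eta)$.

It remains to verify the normal cone condition. Fix $\hat\eta\in Y$ and a nonnegative $C^1$ function $\chi$, and put $b(\eta):=\chi(\eta)(\hat\eta-\eta)$. By convexity, $b$ has a nonpositive inner product with the outer normal of $Y$ almost everywhere on the boundary. The divergence theorem gives $\int_Y\operatorname{div}(e^{\rho_ka^k}b)\,d\eta\le0$, that is,

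$$\sum_j\int_Yb^T\nabla_\eta a_j(z_k,\cdot)\,dQ_j^k\le-\rho_k^{-1}\int_Y\operatorname{div}b\,dQ^k .$$

In the limit we obtain

$$\int_Y\chi(\eta)\,(\hat\eta-\eta)^T\sum_j\pi_j(\eta)\nabla_\eta a_j(z,\eta)\,dQ(\eta)\le0 .$$

Since $\chi$ is arbitrary, the factor multiplying it is nonpositive $Q$-almost everywhere. Letting $\hat\eta$ range over a countable dense subset of $Y$ proves the normal cone condition.

The integrand in (5.2) therefore lies almost everywhere in a continuous image of the compact set $\Lambda(z)$. Its mean $\xi$ belongs to the convex hull of that image. ■

For $q=0$ and $a_0=-f$, Theorem 5.1 and Proposition 2.1 recover the result of [12, Theorems 5.1 and 5.5] that

$$\gamma_\rho(x):=-\rho^{-1}\ln\int_Ye^{-\rho f(x,y)}\,dy$$

is a gradient consistent smoothing family for $V$.

**Algorithm 5.1** *Choose a compact interval $I\subseteq[0,\infty)$, a point $x^0\in X$ and a dense sequence $\{\eta^k\}$ in $Y$. Apply Algorithm 3.1 to the data* (4.1), *with $g_\rho(x,y):=f(x,y)-\gamma_\rho(x)$ and $u^k:=(x^0,\eta^k)$.*

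No feasible point has to be known. The following is our main result for simple bilevel programs.

**Theorem 5.2** *Let $F$ and $f$ be continuously differentiable, let $X$ and $Y$ be nonempty, compact and convex, and let $|Y|>0$. Let $z^k(\varepsilon)$ be generated by Algorithm 5.1.*

(1) *For almost every $\varepsilon\in I$, the values $F(z^k(\varepsilon))$ converge, and every accumulation point of $\{z^k(\varepsilon)\}$ is a stationary point of $(\mathrm{VP})_\varepsilon$. All these points admit a common multiplier $\mu(\varepsilon)$, and*

$$\int_I\mu(\varepsilon)\,d\varepsilon\le\max_{X\times Y}F-\min_{X\times Y}F. \tag{5.3}$$

(2) *For every $\varepsilon\in I$, every accumulation point is feasible for $(\mathrm{VP})_\varepsilon$. It is stationary if the* ENNAMCQ *holds at that point, or if the numbers $\lambda_k$ of Theorem 3.2 are bounded along a subsequence converging to it.*

(3) *If $f$, $X$ and $Y$ are semialgebraic, then for all but finitely many $\varepsilon\in I$ every accumulation point is stationary.*

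**Proof.** The family $\{g_\rho\}$ is gradient consistent, and Assumption 3.1 holds by compactness. The density of $\{\eta^k\}$ gives $\varepsilon_*=0$.

Part (1) now follows from Theorem 3.1. The objective values converge because the sequence is bounded and all its accumulation points have the value $v(\varepsilon)$. Part (2) follows from Lemma 3.2 and Theorem 3.2.

For part (3) we argue as in [5]. Let $\tilde g$ equal $g$ on $X\times Y$ and $+\infty$ elsewhere. It is lower semicontinuous and semialgebraic, and such a function has only finitely many Clarke critical values [4]. As a maximum of $C^1$ functions over the compact set $Y$, $g$ is Clarke regular, so $\partial g+N_{X\times Y}\subseteq\partial\tilde g$. If the ENNAMCQ fails at a feasible point of $(\mathrm{VP})_\varepsilon$, then $\varepsilon$ is therefore a critical value of $\tilde g$. Now apply part (2). ■

In particular, if $\varepsilon$ is drawn uniformly from an interval $I$ of positive length, then with probability one all accumulation points are stationary, and the expected multiplier is at most $(\max F-\min F)/|I|$. By Example 4.3, "almost every" cannot be replaced by "all but countably many", and equality can hold in (5.3).

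We next allow the lower level constraints to depend on $x$. Let $h_1,\dots,h_q$ be continuously differentiable on $\mathbb R^n\times\mathbb R^m$, and let the lower level program be

$$\min_{y\in Y}f(x,y)\quad\text{s.t.}\quad h_i(x,y)\le0,\quad i=1,\dots,q. \tag{5.4}$$

Its value function may be discontinuous. We consider the relaxation

$$
\begin{array}{lll}
(\mathrm{BP})_\varepsilon&\min&F(x,y)\\
&\text{s.t.}&(x,y)\in X\times Y,\quad \max_ih_i(x,y)\le\varepsilon,\\
&&f(x,y)\le f(x,\eta)+\varepsilon\ \text{ for all }\eta\in Y\text{ with }\max_ih_i(x,\eta)<-\varepsilon .
\end{array}
$$

Without the functions $h_i$ this is $(\mathrm{VP})_\varepsilon$. Its feasible set contains that of the bilevel program. It shrinks to that set as $\varepsilon\downarrow0$ if each lower level feasible set is the closure of its strictly feasible points.

We describe the constraints by a max–min function, as is done in generalized semi-infinite programming [9]. With $z=(x,y)$, take

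$$a_0(z,\eta):=f(x,y)-f(x,\eta),\qquad a_i(z,\eta):=-h_i(x,\eta),\quad i=1,\dots,q,$$

and put

$$g:=\max\{\psi,h_1,\dots,h_q\},\qquad g_\rho:=\rho^{-1}\ln\Big(e^{\rho\psi_\rho}+\sum_ie^{\rho h_i}\Big). \tag{5.5}$$

**Theorem 5.3** *In addition to the hypotheses of Theorem 5.2, let the $h_i$ be continuously differentiable and let* (5.4) *be feasible at $x=x^0$. Run Algorithm 5.1 with $g$ and $g_\rho$ replaced by* (5.5). *For almost every $\varepsilon\in I$, every accumulation point $\bar z=(\bar x,\bar y)$ of $\{z^k(\varepsilon)\}$ is feasible for $(\mathrm{BP})_\varepsilon$ and has the following property. There are finitely many points $y^l\in Y$ and numbers $\kappa_i,\alpha_l,\beta_{li}\ge0$ such that, with $\mathcal L_l:=\alpha_lf+\sum_i\beta_{li}h_i$,*

$$0\in\nabla F(\bar z)+\sum_i\kappa_i\nabla h_i(\bar z)+\sum_l\Big[\alpha_l\nabla f(\bar z)-\big(\nabla_x\mathcal L_l(\bar x,y^l),0\big)\Big]+N_{X\times Y}(\bar z),$$

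$$0\in\nabla_y\mathcal L_l(\bar x,y^l)+N_Y(y^l),\qquad \kappa_i\,(h_i(\bar z)-\varepsilon)=0 .$$

*Moreover, $f(\bar x,y^l)\le f(\bar z)-\varepsilon$ with equality if $\alpha_l>0$, and $h_i(\bar x,y^l)\le-\varepsilon$ with equality if $\beta_{li}>0$.*

**Proof.** The inequality $\psi(z)\le\varepsilon$ says that, for each $\eta\in Y$, either $a_0(z,\eta)\le\varepsilon$ or $h_i(x,\eta)\ge-\varepsilon$ for some $i$. Hence $(\mathrm{BP})_\varepsilon$ is $(\mathrm P)_\varepsilon$ for the function $g$ in (5.5). A solution $y^0$ of (5.4) at $x^0$ satisfies $g(x^0,y^0)\le0$. By continuity and density, $\varepsilon_*\le0$.

The function $g_\rho$ differs from $\max\{\psi_\rho,h_1,\dots,h_q\}$ by at most $\rho^{-1}\ln(q+1)$. Its gradient is a convex combination of $\nabla\psi_\rho$ and the $\nabla h_i$. Along sequences $z_k\to z$ and $\rho_k\to\infty$, the weight of any term whose limit value is below $g(z)$ tends to zero. By Theorem 5.1, $\{g_\rho\}$ is therefore a smoothing family. Each element of $Dg(z)$ is a convex combination of vectors of two kinds:

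- $\nabla h_i(z)$, where $h_i(z)=g(z)$;
- $\sum_j\pi_j\nabla_za_j(z,\eta)$, where $(\eta,\pi)\in\Lambda(z)$ and $\psi(z)=g(z)$.

Now apply Theorem 3.1. If $\mu(\varepsilon)=0$, take $\kappa=0$ and no points $y^l$. Otherwise $g(\bar z)=\varepsilon$, and we multiply the convex combination by $\mu(\varepsilon)$. Let $\kappa_i$ be the resulting coefficient of $\nabla h_i(\bar z)$, and let $c_l$ be that of the vector given by $(y^l,\pi^l)\in\Lambda(\bar z)$. With $\alpha_l:=c_l\pi_0^l$ and $\beta_{li}:=c_l\pi_i^l$, the stated conditions follow from the definition of $\Lambda(\bar z)$. ■

This system has the form of the Fritz John condition of [11], with the coefficient of $\nabla F$ equal to one. No constraint qualification is assumed at either level. A nonzero term with $\alpha_l=0$ can occur only at a point $y^l$ where the lower level constraints admit an abnormal multiplier.

Finally we treat the pessimistic simple bilevel program. Its approximation by strict $\varepsilon$-solutions (see [18]) is

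$$(\mathrm{PP})_\varepsilon\qquad\min_{x\in X,\ \tau\in\mathbb R}\ \tau\quad\text{s.t.}\quad F(x,y)\le\tau\ \text{ for all }y\in Y\text{ with }f(x,y)<V(x)+\varepsilon .$$

Let $\psi(x,t,w)$ be the max–min function built from $a_0:=F(x,\eta)-t$ and $a_1:=w-f(x,\eta)$. Fix $\bar\varepsilon>0$ and $x^0\in X$. With extrema of $F$ taken over $X\times Y$, apply Algorithm 3.1 to

$$\Omega:=X\times[\min F,\infty),\qquad G(x,t):=t,\qquad I:=[-\bar\varepsilon,0],$$

$$g(x,t):=\psi(x,t,V(x)),\qquad g_\rho(x,t):=\psi_\rho(x,t,\gamma_\rho(x)),\qquad u^k:=(x^0,\max F+\bar\varepsilon+1).$$

**Theorem 5.4** *Let $F$, $f$, $X$ and $Y$ satisfy the hypotheses of Theorem 5.2. For almost every $\varepsilon\in(0,\bar\varepsilon)$ and every accumulation point $(\bar x,\bar t)$ of $\{z^k(-\varepsilon)\}$, the pair $(\bar x,\bar\tau)$ with $\bar\tau:=\bar t-\varepsilon$ is feasible for $(\mathrm{PP})_\varepsilon$. There are $\xi\in\partial V(\bar x)$, finitely many points $y^l\in Y$ and numbers $\alpha_l,\beta_l\ge0$ with $\sum_l\alpha_l=1$ such that*

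$$0\in\sum_l\Big[\alpha_l\nabla_xF(\bar x,y^l)-\beta_l\big(\nabla_xf(\bar x,y^l)-\xi\big)\Big]+N_X(\bar x),$$

$$\alpha_l\nabla_yF(\bar x,y^l)-\beta_l\nabla_yf(\bar x,y^l)\in N_Y(y^l).$$

*Moreover, $F(\bar x,y^l)\ge\bar\tau$ with equality if $\alpha_l>0$, and $f(\bar x,y^l)\le V(\bar x)+\varepsilon$ with equality if $\beta_l>0$.*

**Proof.** We have $g(x,t)\le-\varepsilon$ exactly when $(x,t-\varepsilon)$ is feasible for $(\mathrm{PP})_\varepsilon$. In that case $t\ge\min F+\varepsilon$, so the lower bound on $t$ is inactive. Also $\varepsilon_*<-\bar\varepsilon$.

By Theorem 5.1 and the chain rule, $\{g_\rho\}$ is a smoothing family for $g$. For each element of $Dg(x,t)$ there is $\xi\in\partial V(x)$ such that this element is a convex combination of vectors

$$\Big(\pi_0\nabla_xF(x,\eta)-\pi_1\big(\nabla_xf(x,\eta)-\xi\big),\ -\pi_0\Big),\qquad(\eta,\pi)\in\Lambda(x,t,V(x)).$$

Apply Theorem 3.1 at the level $-\varepsilon$. Let $c_l$ be the weight of $(y^l,\pi^l)$ in the convex combination, multiplied by $\mu(-\varepsilon)$. Put $\alpha_l:=c_l\pi_0^l$ and $\beta_l:=c_l\pi_1^l$.

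The $t$-component of the stationarity condition reads $\sum_l\alpha_l=1$. In particular $\mu(-\varepsilon)>0$, and so $g(\bar x,\bar t)=-\varepsilon$. The $x$-component and the definition of $\Lambda$ give the remaining assertions. ■

## 6 Conclusions

For continuously differentiable data on compact convex sets with $|Y|>0$, a smoothing projected gradient algorithm with an archive and trial runs accumulates only at stationary points of $(\mathrm{VP})_\varepsilon$, for almost every $\varepsilon$ in a prescribed interval. Bounded penalty parameters, convergence of the iterates and constraint qualifications are not required. An exceptional null set is unavoidable, and the integral bound on the multipliers is attained. The same argument covers approximate pessimistic programs and approximate programs with coupled lower level constraints. The price is the storage and re-evaluation of the archive, together with a number of runs per stage that tends to infinity, though arbitrarily slowly. We have not tested the algorithm numerically, and at $\varepsilon=0$ its stationarity guarantee remains conditional.
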